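# Decentralization Degree, Input Overhead and Property A for Smoothly Coupled Multi-Agent Systems with Convex Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much extra input a network needs when its plans are validated from $m$-hop information instead of centrally. The agents are single integrators whose couplings have bounded, Lipschitz derivatives. Each has its own convex task inside a tube of diameter $d$ around a reference trajectory. For graphs of bounded degree, finite horizons, references that use at most half of the input, and small $d$, the optimal overhead is $d\,\varepsilon(m)+O(d^2)$, where $\varepsilon(m)$ is the value of an explicit convex program. The remainder is uniform in the number of agents and vanishes for affine couplings. For families of networks with mutual, uniformly nondegenerate couplings, we then prove that a decentralization degree independent of the network size makes the first-order overhead arbitrarily small if and only if the graphs have Yu's Property A. This condition is necessary even when the tasks only confine each agent to a moving convex set.

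*Key words and phrases.* Multi-agent systems, abstractions, completeness, degree of decentralization, Property A.

## 1. Introduction

A centralized abstraction of a multi-agent system has a size that is exponential in the number of agents. Decentralized abstractions avoid this growth by letting each agent model only a part of the network. In return, some control effort must be set aside for what the agent does not model. The basic design question is how this effort depends on the size of the modeled part, and whether it can be made small with parts that do not grow with the network.

For a single plant, Liu [9] constructed abstractions that are sound and approximately complete. For networks, compositional constructions such as [11], [12] rely on small gain conditions. Meyer, Girard and Witrant [10] introduced overlapping symbolic models and showed that larger overlaps can only reduce conservatism. In regular nonlinear programs and in linear quadratic control, the influence of remote data decays exponentially with the graph distance [13], [15].

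Our starting point is the work of Boskos and Dimarogonas [2], [3], which extends [4]. There, each agent uses the cells of all agents within $m$ hops, and $m$ is called the degree of decentralization. The input set aside for an agent's neighbors has two parts. The first covers the error in predicting their reference trajectories, and decays geometrically in $m$. The second covers their freedom to move inside tubes around these trajectories. It is proportional to the tube diameter and does not decrease with $m$. The conditions obtained are sufficient ones, and they do not show how much of the second part is unavoidable.

In this paper we answer that question for each individual network with smooth couplings and convex tasks. We allow any model in which an agent accepts or rejects a joint plan after seeing the tasks within $m$ hops. Its overhead is the extra input needed to execute all accepted plans, given that no feasible plan is rejected.

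- **The optimal overhead.** It equals $d\,\varepsilon_\chi(m)+O(d^2)$, where $d$ is the tube diameter and $\varepsilon_\chi(m)$ is the value of a convex program. For affine couplings there is no remainder. The upper bound holds on arbitrary horizons, without stability or small gain assumptions (Theorem 4.1). The matching lower bound assumes bounded graph degree, a finite horizon, small $d$, and a reference that uses at most half of the input (Theorem 5.1).
- **The topologies for which decentralization works.** Suppose that the couplings are mutual and uniformly nondegenerate. Then the first-order overhead tends to zero with $m$, uniformly over a family of networks, exactly when the graphs have Property A [14] (Theorem 6.3). The criterion does not depend on the dynamics. Its necessity is the main technical result, and it holds already for pointwise state constraints (Theorem 6.1).

For such networks, the worst first-order overhead is of order $d/m$ on planar graphs of large diameter. On expanders it stays of order $d$ until $m$ is of order $\log N$. In particular, it does not decay exponentially.

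Two ingredients have precedents. Averaging the solutions of local subproblems is a known device in distributed linear programming [5], [8]. The duality between Property A and flow problems was studied by Bell and Nagórko [1]. What is new, to our knowledge, is that averaging is optimal for each given control system, and that the dual obstruction can be realized inside arbitrary nondegenerate dynamics by state constraints alone.

Section 2 fixes the notation, and Section 3 defines the overhead. Section 4 constructs the control laws, and Section 5 proves their optimality. Section 6 characterizes the topologies. Examples are given in Section 7 and conclusions in Section 8. One technical lemma is proved in the Appendix.

## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|x\|:=\max_i|x_i|$ for $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$.

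Agent $i\in\mathcal N:=\{1,\dots,N\}$ has a neighbor set $\mathcal N_i\subset\mathcal N\setminus\{i\}$. The graph $\mathcal G$ has an edge from $j$ to $i$ when $j\in\mathcal N_i$, and it is *undirected* if this relation is symmetric. As in [2], $\bar{\mathcal N}_i^m$ consists of the agents from which $i$ can be reached in at most $m$ steps, including $i$.

Let a finite set $V$ be covered by finitely many subsets $B_k$. A *weighting* assigns to each $a\in V$ a probability vector $\phi_a=(\phi_a(k))_k$, with $\phi_a(k)=0$ unless $a\in B_k$. We put
$$\delta_{ab}(\phi):=\tfrac12\sum_k|\phi_a(k)-\phi_b(k)|.$$
The weightings form a compact convex set, on which $\delta_{ab}$ is convex. For $V=\mathcal N$ and $B_k=\bar{\mathcal N}_k^m$, this set is denoted by $\Phi_m$.

**Definition 2.1.** Let
$$\varepsilon_{\mathcal G}(m):=\min_{\phi\in\Phi_m}\ \max_{i\in\mathcal N,\ j\in\mathcal N_i}\delta_{ij}(\phi).$$
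A family of undirected graphs of uniformly bounded degree has *Property A* if $\sup_{\mathcal G}\varepsilon_{\mathcal G}(m)\to0$ as $m\to\infty$. ◁

This is the form given by Higson and Roe [6] to the property introduced by Yu [14] in coarse geometry.

**Lemma 2.2.** *Let $E$ be a finite set and $g\in\mathbb R^{V\times E}$. There exist $\beta\in\mathbb R^V$ and vectors $\xi^k\in[-1,1]^E$ such that $(g\xi^k)_a\ge\beta_a$ whenever $a\in B_k$, and*
$$\sum_a\beta_a=\min_\phi\sum_k\sum_{e\in E}\Big|\sum_a g_{ae}\phi_a(k)\Big|,$$
*where the minimum is over all weightings.*

*Proof.* The right hand side equals $\min_\phi\max_\xi\sum_{a,k}\phi_a(k)(g\xi^k)_a$. By the minimax theorem, this is $\max_\xi\sum_a\min_{k:a\in B_k}(g\xi^k)_a$. Take a maximizer, and let $\beta_a$ be the inner minimum. □

## 3. Complete Abstractions for Multi-Agent Systems

We study the system
$$\dot x_i=f_i(x)+v_i,\qquad x_i\in\mathbb R^n,\quad i\in\mathcal N,\tag{3.1}$$
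where $f_i$ depends only on the states of $i$ and its neighbors. The inputs are measurable and have the nominal bound $v_{\max}>0$. With $D_j$ the derivative with respect to $x_j$, we assume throughout that for all $i,x,y$,
$$\sum_j|D_jf_i(x)|\le L,\qquad \sum_j|D_jf_i(x)-D_jf_i(y)|\le\Lambda\|x-y\|.\tag{3.2}$$
Affine couplings correspond to $\Lambda=0$.

Fix a horizon $[0,T]$ or $[0,\infty)$, a continuous *reference* $\chi=(\chi_1,\dots,\chi_N)$ on it, and $d>0$. The *tube* consists of the paths $x$ with $\|x(t)-\chi(t)\|\le d/2$ for all $t$. For a constant reference, it simply describes a bounded workspace.

**Definition 3.1.** A *task* of agent $i$ is a convex set $K_i$ of locally Lipschitz paths in $\mathbb R^n$. It is *trivial* if it contains all such paths. It is a *corridor* if it has the form "$x_i(t)\in C_i(t)$ for all $t$", with convex sets $C_i(t)$.

A *mission* is a tuple $(K_i)_{i\in\mathcal N}$. For $r\ge0$, an *$r$-solution* of the mission is a solution of (3.1) in the tube with $x_i\in K_i$ and $|v_i(t)|\le v_{\max}+r$ for all $i$ and almost all $t$. The mission is *feasible* if it has a $0$-solution. ◁

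Initial conditions, goal regions and sequences of convex cells to be occupied at the sampling times are all corridors.

**Definition 3.2.** An *abstraction of degree $m$* consists of one test for each agent $k$, which depends on the mission only through the tasks of $\bar{\mathcal N}_k^m$. A mission is *accepted* if it passes all tests. The abstraction is *complete* if it accepts all feasible missions. It has *overhead $r$* if every accepted mission has an $r$-solution.

We denote by $R_\chi(m,d)$ the infimum of the overheads of complete abstractions of degree $m$. When only corridors are allowed as tasks, we write $R^{\rm cor}_\chi(m,d)$. ◁

The tests may depend arbitrarily on the whole network and on the tube. Checking a sequence of cell configurations against the individual transition systems of [2] is one example of such tests.

We also consider the problem of finding a solution. A *planner of degree $m$* assigns to each agent $i$ a path that depends on the mission only through the tasks of $\bar{\mathcal N}_i^m$. It has overhead $r$ if these paths form an $r$-solution of every feasible mission.

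Call a mission *$m$-feasible* if, for each $k$, it becomes feasible when the tasks outside $\bar{\mathcal N}_k^m$ are made trivial.

**Lemma 3.3.** *(i) $R_\chi(m,d)$ is the infimum of all $r$ such that every $m$-feasible mission has an $r$-solution.*

*(ii) Every planner of degree $m$ has overhead at least $R_\chi(m+1,d)$.*

*(iii) $R_\chi(m,d)$ is nondecreasing in $d$.*

*The same statements hold for corridors, and $R^{\rm cor}_\chi\le R_\chi$.*

*Proof.* The test of $k$ is unaffected when the tasks outside $\bar{\mathcal N}_k^m$ are made trivial. Hence a complete abstraction accepts every $m$-feasible mission. Conversely, $m$-feasibility is itself a complete abstraction of degree $m$. This proves (i) and the last inequality.

For (ii), apply a planner with overhead $r$ to an $(m+1)$-feasible mission. Making the tasks outside $\bar{\mathcal N}_i^{m+1}$ trivial yields a feasible mission, and does not change the paths of $i$ and its neighbors. Thus the task, tube and input constraints of $i$ hold. Since $i$ is arbitrary, the paths form an $r$-solution.

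For (iii), a narrower tube can be made part of the tasks. □

## 4. Design of the Decentralized Control Laws

The quantity that governs the overhead is
$$\varepsilon_\chi(m):=\min_{\phi\in\Phi_m}\ \max_{i\in\mathcal N}\ \sup_{t,\ |\theta|=1}\ \sum_{j\in\mathcal N_i}\big|D_jf_i(\chi(t))^\top\theta\big|\,\delta_{ij}(\phi).\tag{4.1}$$
This is a convex program, and $\varepsilon_\chi(m)\le L\,\varepsilon_{\mathcal G}(m)$. If $f_i(x)=\sum_ja_{ij}x_j+b_i$ with scalars $a_{ij}$, it reduces to
$$\varepsilon_\chi(m)=\min_{\phi\in\Phi_m}\max_i\sum_{j\in\mathcal N_i}|a_{ij}|\,\delta_{ij}(\phi),\tag{4.2}$$
which is a linear program of size polynomial in $N$.

**Theorem 4.1.** *Under (3.2), for every graph, horizon, reference, $m\ge0$ and $d>0$,*
$$R_\chi(m,d)\le d\,\varepsilon_\chi(m)+\tfrac14\Lambda d^2.\tag{4.3}$$
*If the graph is undirected, there is also a planner of degree $2m$ whose overhead satisfies this bound.*

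*Proof.* Let $\phi$ attain the minimum in (4.1), and consider an $m$-feasible mission. For each $k$, choose a $0$-solution $x^k$ for the tasks of $\bar{\mathcal N}_k^m$, as a function of these tasks only. Denote its input by $v^k$, and define
$$x_i:=\sum_k\phi_i(k)\,x_i^k.\tag{4.4}$$
If $\phi_i(k)>0$, then $x_i^k\in K_i$. By convexity, $x_i\in K_i$ and $x$ lies in the tube. The input that generates $x$ is
$$v_i=\sum_k\phi_i(k)v_i^k+\Big[\sum_k\phi_i(k)f_i(x^k)-f_i(x)\Big].\tag{4.5}$$
The first sum has norm at most $v_{\max}$.

In the bracket, expand $f_i$ to first order at $\chi(t)$. Each remainder is at most $\Lambda d^2/8$, so together they contribute at most $\Lambda d^2/4$. The constant terms cancel, and the linear terms add up to
$$\sum_{j\in\mathcal N_i}D_jf_i(\chi)\sum_k\big(\phi_i(k)-\phi_j(k)\big)(x_j^k-\chi_j).$$
The inner sum has norm at most $d\,\delta_{ij}(\phi)$. Taking inner products with unit vectors $\theta$ bounds the whole expression by $d\,\varepsilon_\chi(m)$. Lemma 3.3(i) now gives (4.3).

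On an undirected graph, (4.4) uses only tasks within $2m$ hops of $i$, so it defines the required planner. □

Formula (4.5) is a feedback law in the states of $i$ and its neighbors. The weighting is computed once from the whole network and serves for all missions. The proof uses the dynamics of $x^k$ only for the agents in $\bar{\mathcal N}_k^m$, and it requires of their other neighbors only that they stay in the tube. Each local problem can therefore be posed on $\bar{\mathcal N}_k^{m+1}$.

The same construction localizes robust controllers.

**Corollary 4.2.** *Let the graph be undirected and fix the initial state. Add to (3.1) disturbances $w_i$, which range independently over sets of signals that contain zero. Suppose that a nonanticipating strategy $w\mapsto v$ with $|v_i|\le v_{\max}$ fulfills a mission in the tube for all disturbances. Then so does a nonanticipating strategy with overhead bounded as in (4.3), in which agent $i$ uses only the disturbances within $2m$ hops and the current states of $\bar{\mathcal N}_i^1$.*

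*Proof.* Let $x^k$ be the closed loop response when the disturbances outside $\bar{\mathcal N}_k^m$ are replaced by zero. If $\phi_i(k)>0$, then $x_i^k$ is driven by the true $w_i$. Hence (4.4) and (4.5) apply without change. □

## 5. The Optimal Overhead

We next show that no abstraction improves on (4.4) to first order. The dynamics are given, and only the tasks are chosen adversarially.

**Theorem 5.1.** *Assume (3.2), let all in-degrees and out-degrees be at most $\Delta$, and put $Q:=(\Delta+1)^3$. Let $\chi$ be a solution of (3.1) on $[0,T]$ with inputs bounded by $v_{\max}/2$ and with $\|\dot\chi\|\le M$. Then for all $m\ge0$ and*
$$0<d\le v_{\max}\min\Big\{\frac1{2L},\frac T{5Q}\Big\}$$
*we have*
$$\big|R_\chi(m,d)-d\,\varepsilon_\chi(m)\big|\le\frac12\Big(1+\frac{17QM}{v_{\max}}\Big)\Lambda d^2.\tag{5.1}$$
*In particular, $R_\chi(m,d)=d\,\varepsilon_\chi(m)$ for affine couplings.*

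*Proof.* Denote the right hand side of (5.1) by $2\eta$. By Theorem 4.1, it suffices to construct an $m$-feasible mission whose $r$-solutions require $r\ge d\,\varepsilon_\chi(m)-2\eta$.

*STEP 1: Dual data.* A *probe* of agent $i$ is a triple $\alpha=(i,t_\alpha,\theta)$ with $t_\alpha\in[0,T]$ and $|\theta|=1$. Write $i(\alpha):=i$ and $p_{\alpha j}:=D_jf_i(\chi(t_\alpha))^\top\theta$.

Associate with $\alpha$ the vector, indexed by the edges, whose entry at $(i,j)$ is $|p_{\alpha j}|$ for $j\in\mathcal N_i$ and whose other entries vanish. These vectors have a compact convex hull. The minimax theorem gives an element $\omega$ of this hull with
$$\varepsilon_\chi(m)=\min_{\phi\in\Phi_m}\sum_i\sum_{j\in\mathcal N_i}\omega_{ij}\delta_{ij}(\phi).$$
By Carathéodory's theorem, applied to each agent separately,
$$\omega_{ij}=\sum_{\alpha:\,i(\alpha)=i}\mu_\alpha|p_{\alpha j}|,\qquad\mu_\alpha\ge0,\quad\sum_\alpha\mu_\alpha=1,$$
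with at most $\Delta+1$ probes per agent. Lemma 2.2 yields numbers $\beta_i$ with sum $2\varepsilon_\chi(m)$, and $\xi^k_{ij}\in[-1,1]$, such that
$$\sum_{j\in\mathcal N_i}\omega_{ij}\xi_{ij}^k-\sum_{j:\,i\in\mathcal N_j}\omega_{ji}\xi_{ji}^k\ge\beta_i\qquad\text{for }i\in\bar{\mathcal N}_k^m.\tag{5.2}$$

*STEP 2: Scheduling of the probes.* Put $h:=d/(4v_{\max})$, and place as many consecutive windows of length $17h$ as possible in $[0,T]$. There are at least $Q$ of them.

The *participants* of $\alpha$ are the agents in $\bar{\mathcal N}^1_{i(\alpha)}$. A probe shares participants with at most $Q-1$ others. We can therefore assign greedily to each probe one of the $Q$ windows nearest to $t_\alpha$, so that probes with a common participant get different windows. All times in the window of $\alpha$ are within $34Qh$ of $t_\alpha$.

Divide each window into three phases of lengths $8h$, $h$, $8h$. Let $\langle\cdot\rangle_\alpha$ denote the time average over the middle phase of the window of $\alpha$.

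*STEP 3: The mission.* For $z:=x-\chi$ and $\alpha=(i,t_\alpha,\theta)$, define
$$S_{\alpha j}:=\langle p_{\alpha j}^\top z_j\rangle_\alpha,\qquad U_\alpha:=\big\langle\theta^\top(\dot x_i-f_i(\chi))-p_{\alpha i}^\top z_i\big\rangle_\alpha-v_{\max}.$$
These are affine functions of the single paths $x_j$ and $x_i$, respectively. By (3.2), every solution in the tube satisfies
$$\Big|U_\alpha-\sum_{j\in\mathcal N_i}S_{\alpha j}-\big(\langle\theta^\top v_i\rangle_\alpha-v_{\max}\big)\Big|\le\Lambda\Big(\frac d2+34QhM\Big)\frac d2=\eta.\tag{5.3}$$
Give agent $i$ the task
$$\sum_{\alpha:\,i(\alpha)=i}\mu_\alpha(U_\alpha+\eta)-\sum_{\alpha:\,i\in\mathcal N_{i(\alpha)}}\mu_\alpha S_{\alpha i}\ge\frac d2\beta_i,\tag{5.4}$$
which is one affine inequality on its own path. For an $r$-solution, summing (5.4) over $i$ and using (5.3) gives $r+2\eta\ge d\,\varepsilon_\chi(m)$.

*STEP 4: Verification of $m$-feasibility.* Fix $k$. An agent keeps $z_j=0$ outside the windows in which it participates. In the window of $\alpha=(i,t_\alpha,\theta)$, the participants act as follows.

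1. In the first phase, $z_i=0$, and each $z_j$ with $j\in\mathcal N_i$ moves linearly to $\frac d2\xi_{ij}^kp_{\alpha j}/|p_{\alpha j}|$. It stays at zero if $p_{\alpha j}=0$.
2. In the middle phase, these $z_j$ are constant, and $i$ applies $v_i=v_{\max}\theta$.
3. In the last phase, all participants return linearly to $z=0$.

In the middle phase, $|\dot z_i|\le Ld/2+3v_{\max}/2<2v_{\max}$ as long as $|z_i|\le d/2$. By the choice of $h$, the solution stays in the tube. Each prescribed motion has $|\dot z_j|\le v_{\max}/4$, so it needs an input of norm at most $v_{\max}/2+v_{\max}/4+Ld/2\le v_{\max}$.

Along this solution, $S_{\alpha j}=\frac d2|p_{\alpha j}|\xi^k_{ij}$, and (5.3) gives $U_\alpha+\eta\ge\sum_{j\in\mathcal N_i}S_{\alpha j}$. Hence (5.2) implies (5.4) for all $i\in\bar{\mathcal N}_k^m$. □

**Remark 5.2.** The proofs of (4.3) and (5.1) use only that the sets $\bar{\mathcal N}_k^m$ cover $\mathcal N$. They apply equally to agent-dependent degrees and to any family of overlapping subsystems.

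## 6. Network Topologies that Admit a Bounded Decentralization Degree

The tasks (5.4) relate the positions of an agent at different times. We now show that the obstruction persists for corridors, which cannot express such relations.

A network is *nondegenerate*, with constants $L_0,M>0$, if its graph is undirected and there is a configuration $x^0$ with
$$|f_i(x^0)|\le M,\qquad|D_jf_i(x^0)|\ge L_0\qquad\text{for all }i\in\mathcal N,\ j\in\mathcal N_i.\tag{6.1}$$
Its graph then has degree at most $\Delta:=L/L_0$. Consensus and heat conduction networks with edge weights at least $L_0$ are examples.

**Theorem 6.1.** *There are $c,C,d_0>0$, depending only on $n,L,\Lambda,L_0,M,v_{\max}$, with the following property. For every nondegenerate network satisfying (3.2) and every $m\ge0$, there is a reference $\chi$ on a horizon $T\le1$ such that*
$$R_\chi^{\rm cor}(m,d)\ge c\,d\,\varepsilon_{\mathcal G}(m+11)-Cd^2\qquad\text{for all }0<d\le d_0.\tag{6.2}$$

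The idea is to make the network carry a flow. An agent whose reference saturates its input cannot recover lost ground by itself, so its displacement records the net help received from its neighbors. A sparse set of such agents will act as sinks. Between two sinks we place a source, which can help one of them only at the expense of the other.

*Proof.* Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the listed data and may change from line to line. We may assume that $\varepsilon:=\varepsilon_{\mathcal G}(m+11)>0$.

*STEP 1: Choice of directions.* There is $c_0=c_0(n,\Delta)>0$ such that, given at most $2\Delta$ vectors $w$, some unit vector $\nu$ satisfies $|\nu^\top w|\ge c_0|w|$ for all of them. Indeed, for small $c_0$ the excluded zones cannot cover the sphere.

Use this to choose unit vectors $\nu_1,\dots,\nu_N$ in order. For each neighbor $j$ of $i$, consider both matrices $B\in\{D_jf_i(x^0),D_if_j(x^0)^\top\}$. If $j>i$, include a leading left singular vector of $B$ among the vectors $w$, which ensures $|B^\top\nu_i|\ge c_0L_0$. If $j<i$, include $B\nu_j$, whose norm is at least $c_0L_0$ by the earlier choice. Then
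$$A_{ij}:=\nu_i^\top D_jf_i(x^0)\nu_j\quad\text{satisfies}\quad c_0^2L_0\le|A_{ij}|\le L\quad\text{for }j\in\mathcal N_i.$$

*STEP 2: Links, sources and sinks.* Let $P$ be a maximal set of agents with pairwise distances at least $12$. Every agent $i$ is within distance $11$ of some $p(i)\in P$. A *link* is a shortest path of length at most $23$ between two points of $P$ that stays at distance at least $2$ from all other points of $P$. We keep one link for each pair that has one.

Two distinct points of $P$ at distance at most $23$ are joined by one or two consecutive links. Indeed, if a shortest path between them comes within distance $1$ of a third point of $P$, that point is at distance at most $13$ from both. A shortest path of length at most $13$ between points of $P$ is always a link.

For vertices $j,a$ of a link, let $\Pi(j,a)$ be the product of the $A_{i'i}$ over the steps $i\to i'$ from $j$ to $a$. Number the vertices of the link $0,\dots,\ell$, and put $\pi(q):=\operatorname{sgn}(\Pi(q,0)\Pi(q,\ell))$. All points of $P$ are *sinks*, with sign $s=1$.

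- If $\pi(2)=-1$, place one *source* at $2$.
- If $\pi(2)=1$, choose $u<q$ in $\{5,7,\ell-2\}$ with $\pi(u)=\pi(q)$. Place sources at $2$ and $q$, and an extra sink at $u$ with sign $s_u:=-\operatorname{sgn}(\Pi(2,0)\Pi(2,u))$.

Each source $j$ has two *legs*, which lead along the link to the nearest sinks. The short leg has two edges, and the long leg has between $3$ and $21$ edges. If the legs end at $a$ and $b$, then
$$s_a\Pi(j,a)\ \text{ and }\ s_b\Pi(j,b)\ \text{ have opposite signs.}\tag{6.3}$$
For the source at $2$, this holds by construction. For the source at $q$, it follows from
$$\operatorname{sgn}\big(\Pi(2,0)\Pi(2,u)\Pi(q,u)\Pi(q,\ell)\big)=\pi(2)\pi(u)\pi(q)=1.$$

Let $H$ be the graph whose vertices are the sinks and whose edges are the sources, each joining the ends of its two legs. Sources and extra sinks on different links are counted separately. The degree of $H$ is bounded by a constant $\Delta_H\ge2$. For neighbors $i,j$ in $\mathcal G$, the sinks $p(i)$ and $p(j)$ are at distance at most $4$ in $H$.

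*STEP 3: Weights.* Cover the vertices of $H$ by the sets $B_k$ of sinks located in $\bar{\mathcal N}_k^m$. A weighting $\phi$ for this cover induces the element $i\mapsto\phi_{p(i)}$ of $\Phi_{m+11}$. Hence some edge $\{a,b\}$ of $H$ has $\delta_{ab}(\phi)\ge\varepsilon/4$. By the minimax theorem, there is a probability vector $\omega$ on the edges of $H$ with
$$\sum_{e=\{a,b\}}\omega_e\delta_{ab}(\phi)\ge\varepsilon/4\qquad\text{for every weighting }\phi.\tag{6.4}$$
Define
$$Y_a:=\frac1{|V(H)|}+\sum_e\omega_e(2\Delta_H)^{-\operatorname{dist}_H(a,e)}.$$
Then $\sum_aY_a\le5$, and $Y_a\ge\omega_e$ when $a\in e$. The weights of adjacent sinks differ by a factor of at most $2\Delta_H$.

*STEP 4: The reference and its adjoint system.* Color the links with a bounded number $Q$ of colors, so that links of the same color are at distance at least $2$. Let $\sigma>0$ be small, and put $\tau:=\sigma^{1/30}$ and $T:=(2Q+1)\tau$.

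A long leg with $p$ edges is given the *duration* $\sigma^{1/p}$. The short leg of source $e$ is given the duration $\lambda_e\sigma^{1/2}$, where $\lambda_e\in[1/\bar\lambda,\bar\lambda]$ is a parameter and $\bar\lambda>1$ is a constant. For small $\sigma$, all durations are at most $\tau$.

The points of $P$ are *active* on all of $[0,T]$. The interior vertices of a link of color $\kappa\in\{1,\dots,Q\}$ become active at time $(2\kappa-1)\tau$, as follows.

- An extra sink stays active for time $\tau$, with the sign chosen in Step 2.
- An interior vertex $j$ of a leg ending at $a$ stays active for the duration of that leg, with sign $s_a\operatorname{sgn}\Pi(j,a)$.
- A source follows the preceding rule for its long leg.

Let $s_j(t)$ be the sign of $j$ when it is active, and zero otherwise. Links are shortest paths and avoid the neighbors of other points of $P$. Together with the coloring, this gives the following property:

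(∗) Two agents that are active at the same time are neighbors only if they are consecutive on a link of the current color.

Define the reference and its linearization by
$$\dot\chi_i=f_i(\chi)+v_{\max}s_i(t)\nu_i,\quad\chi(0)=x^0,\qquad A_{ij}(t):=\nu_i^\top D_jf_i(\chi(t))\nu_j.$$
For $\psi\in\mathbb R^{V(H)}$, define $y=y^\psi$ backward in time. Set $y_j=0$ when $j$ is inactive. On each activity interval of $j$, solve
$$-\dot y_j=\sum_iA_{ij}(t)y_i.\tag{6.5}$$
The terminal value is $s_aY_a\psi_a$ if $j$ acts as the sink $a$ on this interval, and zero otherwise. Let $\gamma_e(\psi)$ be the value of $y^\psi$ at the source $e$ at the start of its interval. It is linear in $\psi$, and we write $\gamma_e(\psi)=\sum_ag_{ae}\psi_a$.

**Lemma 6.2.** *One can fix $\bar\lambda$ and $\sigma$, depending only on the data, and then choose the $\lambda_e$, so that $T\le1$, $e^{2LT}<2$, and:*

*(a) $\sum_j\sup_t|y_j^\psi(t)|\le C\sum_aY_a|\psi_a|$ for all $\psi$;*

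*(b) for the constant vector $\mathbf 1$, all $\gamma_e(\mathbf 1)$ vanish, and $s_j(t)y_j^{\mathbf 1}(t)\ge0$ for all $j,t$;*

*(c) $\sum_e|\gamma_e(\psi)|\ge c\sum_{e=\{a,b\}}\omega_e|\psi_a-\psi_b|$ for all $\psi$.*

The lemma is proved in the Appendix. By (c), (6.4) and Lemma 2.2, there are $\beta$ and $\xi^k\in[-1,1]^{E(H)}$ with
$$\sum_a\beta_a\ge c\,\varepsilon,\qquad(g\xi^k)_a\ge\beta_a\quad\text{for }a\in B_k.\tag{6.6}$$

*STEP 5: A balance identity.* Let $d\le d_0:=\frac12v_{\max}\min\{\tau,1/L\}$. Impose on each agent the following corridor conditions.

- (C1) $x_j(t)=\chi_j(t)+z_j(t)\nu_j$ with a scalar $z_j(t)$.
- (C2) $z_j(t)=0$ whenever $t$ is at distance at least $d/v_{\max}$ from all activity intervals of $j$.
- (C3) $z_j=0$ at the start of each activity interval on which $j$ is not a source.

A solution in the tube that satisfies them obeys
$$\dot z_j=\sum_iA_{ji}(t)z_i+u_j+O(d^2),\qquad u_j:=\nu_j^\top v_j-s_jv_{\max}.$$
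Let $z_a^+$ be the final value of $z$ at the sink $a$, and $z_e^-$ its initial value at the source $e$, on their respective activity intervals.

Integrate $\frac d{dt}(y_j^\psi z_j)$ over all activity intervals and add the results. By (6.5), the coupling terms between active agents cancel. An inactive agent has $|z_i|\le d/2$, and by (C2) it has $z_i=0$ outside a set of times of measure $O(d)$. Using Lemma 6.2(a), we obtain
$$\sum_a\psi_aY_as_az_a^+=\sum_e\gamma_e(\psi)z_e^-+\int_0^T\sum_jy_j^\psi u_j\,dt+O(d^2)\sum_aY_a|\psi_a|.\tag{6.7}$$

*STEP 6: An $m$-feasible mission.* For each $k$ we construct a solution that satisfies (C1)–(C3). Each source $e$ moves linearly from $z=0$ to $z_e^-=d\xi_e^k/4$ during the time $d/v_{\max}$ before it becomes active. Each agent outside $P$ returns linearly to zero during the time $d/v_{\max}$ after an activity interval. At all other inactive times, $z_j=0$.

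Condition (C1) determines the component $v_j^\perp$ of the input orthogonal to $\nu_j$, and $|v_j^\perp|\le L\|z\|$. An active agent applies
$$\nu_j^\top v_j=s_j\big(v_{\max}^2-|v_j^\perp|^2\big)^{1/2}.$$
Inside the tube, this gives $|v_j|=v_{\max}$ and $|u_j|\le L^2\|z\|^2/v_{\max}\le L\|z\|$. By Gronwall's inequality, $\|z\|\le\frac d4e^{2LT}<\frac d2$, so the solution never leaves the tube. Inactive agents use inputs of norm at most $v_{\max}/2+Ld/2\le v_{\max}$.

Since $u_j=O(d^2)$ for active agents, (6.7) with $\psi$ the indicator of $a$ gives
$$Y_as_az_a^+\ge\tfrac d4(g\xi^k)_a-C_1d^2Y_a$$
for some constant $C_1$. Complete the mission by imposing at each sink the corridor condition

- (C4) $Y_as_az_a^+\ge\frac d4\beta_a-C_1d^2Y_a$.

By (6.6), the $k$-th solution satisfies (C4) at all sinks in $B_k$. Thus the mission is $m$-feasible.

*STEP 7: The lower bound.* Consider any $r$-solution of the mission. Its active agents satisfy $s_ju_j\le r$, so Lemma 6.2(b) gives $y_j^{\mathbf 1}u_j\le r|y_j^{\mathbf 1}|$. Take $\psi=\mathbf 1$ in (6.7), which makes the source terms vanish. Then (C4) and Lemma 6.2(a) yield
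$$\tfrac d4\sum_a\beta_a-5C_1d^2\le C(r+d^2).$$
Together with (6.6) and Lemma 3.3(i), this proves (6.2). □

We can now characterize the topologies on which a bounded degree of decentralization recovers the centralized model.

**Theorem 6.3.** *Consider any family of nondegenerate networks that satisfy (3.2) and (6.1) with common constants $n,L,\Lambda,L_0,M,v_{\max}$. Let $R^*(m,d)$ be the supremum of $R_\chi(m,d)$ over the family and over all horizons and references. Then the graphs have Property A if and only if*
$$\lim_{m\to\infty}\ \limsup_{d\to0}\ \frac{R^*(m,d)}d=0.$$
*If the couplings are affine, then for each fixed $d>0$ the graphs have Property A if and only if*
$$\lim_{m\to\infty}R^*(m,d)=0.$$
*These equivalences remain true if tasks are restricted to corridors, if abstractions are replaced by planners, or both.*

*Proof.* Let $\bar\varepsilon(m):=\sup_{\mathcal G}\varepsilon_{\mathcal G}(m)$, which is nonincreasing. Theorems 4.1 and 6.1 give
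$$c\,d\,\bar\varepsilon(m+11)-Cd^2\le R^*(m,d)\le Ld\,\bar\varepsilon(m)+\tfrac14\Lambda d^2,\tag{6.8}$$
where the left inequality requires $d\le d_0$. This proves the first equivalence. Taking $\Lambda=0$ on the right proves sufficiency in the affine case.

If Property A fails, then $\bar\varepsilon(m)\ge\eta>0$ for all $m$. Put $d':=\min\{d,d_0,c\eta/(2C)\}$. Lemma 3.3(iii) gives $R^*(m,d)\ge R^*(m,d')\ge c\eta d'/2$ for all $m$.

The bounds (6.8) also hold for corridors. For planners they hold with $m+1$ in place of $m$ on the left, by Lemma 3.3(ii), and with $\lfloor m/2\rfloor$ in place of $m$ on the right, by Theorem 4.1. □

## 7. Examples

**Example 7.1 (A ring of rooms).** Let $f_i(x)=a(x_{i-1}-2x_i+x_{i+1})$, with $a>0$, on a cycle of $N\ge4m+2$ agents. Take $\chi\equiv0$ and $d\le v_{\max}\min\{1/(8a),T/135\}$. Then
$$R_\chi(m,d)=\frac{2ad}{2m+1}.$$
Indeed, uniform weights on the $m$-neighbor sets give $\delta_{ij}=1/(2m+1)$ on every edge. Conversely, the vectors $\phi_i$ of two agents at distance $2m+1$ have disjoint supports. Hence the $\delta_{ij}$ on any $2m+1$ consecutive edges sum to at least $1$, and their average over the cycle is at least $1/(2m+1)$. The claim follows from (4.2) and Theorem 5.1.

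**Example 7.2 (Rates for undirected graphs).**

*(i) Large diameter.* If two agents are at distance $2m+1$, the same argument gives $\varepsilon_{\mathcal G}(m)\ge1/(2m+1)$.

*(ii) Planar graphs.* Klein, Plotkin and Rao [7] proved the following for graphs that exclude a fixed minor. For any nonnegative edge weights, one can delete an $O(1/m)$ fraction of the total weight so that each remaining component has diameter at most $m$ in the original graph. Let $\phi_i$ be the point mass at a representative of the component of $i$. The minimax theorem then gives $\varepsilon_{\mathcal G}(m)=O(1/m)$. By (i) and (6.8), every connected nondegenerate planar network of diameter at least $2m+23$ has a worst first-order overhead of order $d/m$.

*(iii) Expanders.* Suppose that the degree is at most $\Delta$, and that every subset $S$ of an $m$-neighbor set has at least $h|S|$ boundary edges. Apply this to the level sets of $i\mapsto\phi_i(k)$ and sum over $k$. This gives $\sum_{\rm edges}2\delta_{ij}(\phi)\ge hN$, so $\varepsilon_{\mathcal G}(m)\ge h/\Delta$. On expanders, the hypothesis holds for all $m$ up to a constant multiple of $\log N$.

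*(iv) Arbitrary graphs.* Let $m\ge1$, $q:=(2N)^{1/m}$ and $w_i(k):=(q^{-\operatorname{dist}(i,k)}-q^{-m})_+$. The sum $Z_i$ of $w_i$ is at least $1/2$. For neighbors $i,j$,
$$\sum_k|w_i(k)-w_j(k)|\le(q-1)(Z_i+\tfrac12)\le2(q-1)Z_i.$$
Normalizing gives $\varepsilon_{\mathcal G}(m)\le2(q-1)$. Thus a degree of order $\log N$ always suffices to make the first-order overhead a prescribed fraction of $d$, and by (iii) this order is optimal.

**Example 7.3 (The role of smoothness).** Consider $2\ell$ scalar agents on a cycle, where $\ell$ is odd and $\ell\ge m+2$. Let $g$ be increasing with $g(0)=0$, and let $Tg(d)\le d/2$. Even agents have $f_i=0$, $\chi_i=0$ and trivial tasks. Odd agents have
$$f_i(x)=g(|x_{i+1}-x_{i-1}|),\qquad\chi_i(t)=(v_{\max}+g(d))t,$$
and the task $x_i=\chi_i$.

If one odd agent is released from its task, the even agents can alternate between $\pm d/2$. Hence the mission is $m$-feasible. In any solution, however, at each time two consecutive even agents lie on the same side of zero, and so are within $d/2$ of each other. Therefore
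$$R^{\rm cor}_\chi(m,d)\ge g(d)-g(d/2).$$
Taking $g$ quadratic near zero shows that the term of order $\Lambda d^2$ in (4.3) cannot be removed. Taking $g$ linear shows that, for merely Lipschitz couplings, an overhead of order $d$ can persist at every degree, even on cycles.

## 8. Conclusions

For smoothly coupled agents with convex tasks, and under the hypotheses of Theorem 5.1, the trade-off between decentralization degree and control effort is given by the convex program (4.1). The formula is exact for affine couplings and holds to first order in the tube diameter otherwise. It is attained by averaging local plans with weights that do not depend on the tasks. For nondegenerate networks, Property A alone decides whether this first-order cost can be made small at a degree independent of the network size.

Two gaps remain. For corridors, our upper and lower bounds differ by a constant factor and a shift of eleven hops. For planners, they differ by about a factor of two in the degree.

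## 9. Appendix

### 9.1. Proof of Lemma 6.2

In this proof, constants do not depend on $\sigma$ until it is fixed at the end. The symbol $o(\cdot)$ refers to $\sigma\to0$ with $\bar\lambda$ fixed, uniformly in the network, $m$, $\lambda$, $\psi$ and $t$. Since $T=o(1)$, (6.1) and Gronwall's inequality give $\|\chi(t)-x^0\|=o(1)$. Thus $A_{ij}(t)=A_{ij}+o(1)$.

*Locality and Part (a).* By (∗), the system (6.5) splits at each time into the links of the current color and isolated points of $P$. A terminal value therefore crosses at most one link per color. Consequently, $y^\psi$ on the link of a source $e$ depends only on the values of $\psi$ within distance $2Q+2$ of $e$ in $H$. Let $|\psi|_e$ be the largest modulus of these values. The weights of the corresponding sinks are comparable up to a constant.

If $\psi$ is the indicator of $a$, only boundedly many components of $y^\psi$ are nonzero. By Gronwall's inequality, each is $O(Y_a)$. Part (a) follows by linearity.

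*Expansion near a source.* Fix a source $e$ with long leg $j_0,\dots,j_p=a$ and short leg $j_0,j',b$. Shift time so that $j_0$ becomes active at $0$. Put
$$h:=\sigma^{1/p},\qquad h':=\lambda_e\sigma^{1/2},\qquad W:=Y_a|\psi|_e.$$
Since $p\ge3$, we have $h'=o(h)$.

By locality and Gronwall's inequality, all components of $y$ on the link, and their derivatives, are $O(W)$. Hence, while the legs are active,
$$y_a=s_aY_a\psi_a+o(W),\qquad y_b=s_bY_b\psi_b+o(W),$$
and the other components on the two legs are $o(W)$. Integrating the equation of $j'$ gives
$$y_{j'}(t)=\big[s_bY_b\psi_bA_{bj'}+o(W)\big](h'-t),\qquad0\le t\le h'.\tag{9.1}$$

On $[0,h]$, the vector $(y_{j_0},\dots,y_{j_{p-1}})$ solves a tridiagonal linear system with zero terminal value. It is forced by $y_a$ in its last component and by $y_{j'}$ in its first. Write it as the sum $y^{\rm I}+y^{\rm II}$ of the two responses.

In the Peano–Baker series of a tridiagonal system, an entry at distance $k$ from the diagonal first appears in the term of order $k$, through the direct path. Therefore, for $0\le q<p$,
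$$y^{\rm I}_{j_q}(t)=\big[s_aY_a\psi_a\Pi(j_q,a)+o(W)\big]\frac{(h-t)^{p-q}}{(p-q)!}.\tag{9.2}$$
By (9.1), $y^{\rm II}$ vanishes on $[h',h]$, is $O(W\sigma)$ on $[0,h']$, and satisfies
$$y^{\rm II}_{j_0}(0)=\big[s_bY_b\psi_b\Pi(j_0,b)+o(W)\big]\frac{h'^2}2.$$
Using (6.3), we conclude that
$$s_{j_0}\gamma_e(\psi)=\sigma\Big[\frac{|\Pi(j_0,a)|}{p!}Y_a\psi_a-\lambda_e^2\frac{|\Pi(j_0,b)|}2Y_b\psi_b+o(W)\Big].\tag{9.3}$$

*Part (b).* Take $\psi=\mathbf 1$, so that $W=Y_a$. The numbers $|\Pi|$ and $Y_a/Y_b$ are bounded above and below by positive constants. We can thus fix $\bar\lambda$ so that, for small $\sigma$, the expression (9.3) is positive when $\lambda_e=1/\bar\lambda$ and negative when $\lambda_e=\bar\lambda$, whatever the other parameters are.

Both $\chi$ and the $\gamma_e(\mathbf 1)$ depend continuously on $(\lambda_e)_e$. By the Poincaré–Miranda theorem, a continuous map on a box has a zero if each component takes opposite signs on the corresponding pair of faces. We choose the parameters at such a zero, so that $\gamma_e(\mathbf 1)=0$ for all $e$.

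It remains to check the signs. They are correct at the sinks, where $y$ differs from its terminal value by a relative error $o(1)$. They are correct at $j'$ by (9.1), and on the whole long leg for $t\in[h',h]$ by (9.2).

For $1\le q<p$ and $t\le h'$, (9.2) gives $s_{j_q}y^{\rm I}_{j_q}\ge cWh^{p-1}=cW\sigma/h$. This dominates $y^{\rm II}=O(W\sigma)$.

Finally, consider the source on $[0,h']$. Both $y_{j_0}$ and $y_{j_1}$ are $O(Wh^{p-1})=O(W\sigma^{2/3})$. By (6.5), (9.1) and (6.3),
$$s_{j_0}\dot y_{j_0}(t)\ge cW(h'-t)-CW\sigma^{2/3}.$$
Since $y_{j_0}(0)=0$, integration gives
$$s_{j_0}y_{j_0}(t)\ge Wt\big(\tfrac12ch'-C\sigma^{2/3}\big).$$
This is nonnegative for small $\sigma$, because $h'\ge\sigma^{1/2}/\bar\lambda$.

*Part (c).* Since $\gamma_e(\mathbf 1)=0$, we may apply (9.3) to $\psi-\psi_b\mathbf 1$. This gives
$$|\gamma_e(\psi)|\ge\sigma Y_a\big(c|\psi_a-\psi_b|-o(1)\,|\psi-\psi_b\mathbf 1|_e\big).$$
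The quantity $|\psi-\psi_b\mathbf 1|_e$ is at most the sum of the absolute differences of $\psi$ along the edges of $H$ within a bounded distance of $e$. Each edge occurs in boundedly many of these sums, with comparable weights. After summation over $e$, the error terms are therefore absorbed when $\sigma$ is small, and
$$\sum_e|\gamma_e(\psi)|\ge c\,\sigma\sum_{e=\{a,b\}}Y_a|\psi_a-\psi_b|.$$
Now fix $\sigma$ so small that all the preceding estimates hold, $T\le1$ and $e^{2LT}<2$. Since $Y_a\ge\omega_e$, Part (c) follows. □
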